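\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Monotone Feedback for Inducing Prosocial Behavior under a Privacy Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A service provider wants its customers to save energy, and its only instrument is what it tells the public about each of them. Reiffers-Masson and Sundaresan asked which feedback induces the most prosocial behavior, subject to a floor on the mean squared error with which society can estimate an agent's motivation. We study this problem over all randomized feedbacks. Costs are quadratic, motivations have a smooth positive density $f$ on $[0,1]$, and the provider selects among the equilibria in which doing more never lowers expected reputation. We prove that an optimum exists, and give optimality conditions that are necessary for every $f$ and sufficient for nonincreasing $f$. When $f$ is strictly single-peaked, every optimum has a pivot at or below the mode. Below the pivot, agents are either fully revealed or sorted into deterministic grades, apart from at most three noisy thresholds. Above it there is no threshold at all. For uniform motivations we give the optimal feedback explicitly over a range of privacy levels. As the weight $\beta$ of reputation tends to zero, the price of privacy is governed by the curvature of $\log f$. If this curvature is strictly negative and the mode is positive, then even without a privacy requirement the optimum quantizes most agents below the mode, into grades whose width is of order $\beta^{1/3}$. We find the exact asymptotic widths and the exact asymptotic gain over full disclosure.
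\end{abstract}

\section{Introduction.}

Consider an electricity provider that can neither tax nor subsidize its residential customers. It does observe how much each household saves, and households like to be thought of as public-spirited. The provider can therefore create incentives by choosing what to publish. It may publish every household's savings, put a green flag in front of the houses that pass a threshold, or award several grades. Whatever it publishes tells the neighbors something about each household, so the incentives are paid for with privacy.

Reiffers-Masson and Sundaresan \cite{RS} formalized this situation, building on B\'enabou and Tirole \cite{BT}. They computed the equilibria for full disclosure (type-A feedback) and for one threshold (type-B), studied several thresholds (type-Bm), and showed that one threshold can outperform full disclosure. They then posed the design problem and left it open \cite[Section 5.3]{RS}: maximize the aggregate action, subject to a lower bound on society's mean squared error about the agents' motivations.

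The main obstacle is that the aggregate action is a nonlinear function of the reputations on offer. A threshold affects the agents who are close enough to reach it, and how many they are depends on the size of the reward. The ironing arguments that settle linear models of status are therefore not enough. This nonlinearity turns out to determine the form of the optimal feedback, and it acts in opposite directions in the two parts of the population.

\begin{itemize}
\item Where the density of motivations rises, a large reward at one threshold draws in agents from a more crowded range than several small rewards do. Lumpy incentives are valuable here, and the provider uses deterministic grades.
\item Where the density falls, lumpy incentives are wasteful. The provider uses no threshold here, and it can hide information by a lottery.
\end{itemize}

Our goal is to prove this dichotomy at every privacy level, and to make it quantitative.

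\subsection{Organization and Main Results.}

Section \ref{sec:model} gives the model. All results assume quadratic costs and a positive $C^1$ density $f$ on $[0,1]$. They concern the provider's preferred \emph{monotone} equilibrium, where monotone means that a larger action never has a smaller expected reputation. Section \ref{sec:eq} describes all such equilibria and computes the marginal value of reputation.

Section \ref{sec:opt} treats the design problem for an arbitrary weight of reputation. Theorem \ref{thm:cert} gives existence and necessary conditions for optimality. For nonincreasing $f$, these conditions characterize the optimum. Theorem \ref{thm:pivot}, the main result, establishes the dichotomy for strictly single-peaked $f$. Proposition \ref{prop:unif} gives an explicit optimum for uniform $f$, when reputation is not too strong and the privacy floor is not too low.

Section \ref{sec:weak} lets the weight of reputation tend to zero and assumes $f\in C^2$. Theorem \ref{thm:price} identifies the limiting trade-off between privacy and prosociality. Theorem \ref{thm:cube} assumes $(\log f)''<0$, a positive mode and no privacy floor. It shows that the optimal grade containing a motivation $w$ below the mode has, for most $w$, the asymptotic width
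\[
(2\alpha\beta)^{1/3}\left(\frac{(\log f)'(w)}{-(\log f)''(w)}\right)^{2/3},
\]
where $\alpha$ is the cost coefficient and $\beta$ is the weight of reputation.

Section \ref{sec:related} discusses related works, section \ref{sec:disc} the limits of the results, and section \ref{sec:conc} concludes. The appendix contains the proofs of the equilibrium description.

\section{Model.}\label{sec:model}

\textbf{Agents and actions:} There is a continuum of agents. Each privately knows her intrinsic motivation, or type, $w$. Types have the cdf $F$, mean $\mu$ and variance $\sigma^2$. An agent who takes the action $b\ge0$ and is believed to have the expected type $\hat w$ gets the utility $bw-C(b)+\beta\hat w$, where $\beta>0$.

\medskip\noindent\textbf{Assumption A} (in force throughout):
\begin{enumerate}
\item $C(b)=\alpha b^2/2$ with $\alpha>0$.
\item $F$ has a strictly positive, continuously differentiable density $f$ on $[0,1]$.
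\end{enumerate}

Multiplying actions and utilities by $\alpha$ replaces $(\alpha,\beta)$ by $(1,\alpha\beta)$. We therefore set $\alpha=1$. After subtracting $w^2/2$, the utility is $\beta\hat w-(b-w)^2/2$. We write $\tau=\sqrt{2\beta}$.

\textbf{Feedback and reputational benefit:} A feedback is a Markov kernel $L$ from actions to a Polish space of messages. For each agent independently, the provider publishes a message $S$ drawn from $L(\cdot\mid b)$, where $b$ is her action.

\begin{definition}
An equilibrium of $L$ consists of a measurable action rule $a(w)$ and measurable beliefs $\hat w(S)\in[0,1]$ with two properties. First, $\hat w(S)=\E[w\mid S]$ almost surely. Second, with $r(b)=\int\hat w(s)\,L(ds\mid b)$, the action $a(w)$ maximizes $\beta r(b)-(b-w)^2/2$ for every $w$. The equilibrium is \emph{monotone} if $r$ is nondecreasing.
\end{definition}

The equilibria studied in \cite{RS} are monotone. Monotonicity is also automatic if agents can conceal part of what they do, since the action $b$ then earns $\sup_{b'\le b}r(b')$. As in the all-pass equilibrium of \cite{RS}, a message that nobody receives may carry the belief $0$.

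\textbf{The provider's problem:} Privacy is $V=\E[(w-\hat w(S))^2]$. The aggregate action is $\mu+J$, where $J=\E[a(w)-w]$ is the gain due to reputation. Given $V_{\min}\in[0,\sigma^2)$, the problem is
\begin{equation}\label{eq:P}
J^*=\sup\{J:\ L\text{ a feedback with a monotone equilibrium in which }V\ge V_{\min}\}.
\end{equation}

\begin{table}[t]\centering
\caption{Main notation}
\begin{tabular}{|l|l|}\hline
{\it Symbol}&{\it Meaning}\\\hline
$R(w)$, $U(w)$&Expected reputation and equilibrium utility of type $w$.\\
$x(w)$&Extra action $a(w)-w$.\\
$M(t)$&Masking function; it vanishes where the feedback separates types.\\
$\Gamma(t)$&$\int_0^t(\mu-w)f(w)\,dw$, the masking function of silence.\\
$p(w)$, $h(w)$&Marginal value of reputation at $w$, and $h=p-f$.\\
$m$, $w^*$&Mode of $f$, and pivot of an optimal feedback.\\\hline
\end{tabular}
\end{table}

\section{Equilibria for monotone feedback schemes.}\label{sec:eq}

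\subsection{Reputation profiles.}

A \emph{profile} is a nondecreasing right-continuous function $R:[0,1]\to[0,1]$, continuous at $1$, whose \emph{masking function} satisfies
\[
M(t)=M_R(t):=\int_0^t(R(w)-w)f(w)\,dw\ge0,\qquad M(1)=0.
\]
The profiles form a convex set $\cR$. We put $R(0-)=0$, so that $dR$ is a measure on $[0,1)$ with an atom $R(0)$ at $0$. Integration by parts gives
\begin{equation}\label{eq:V}
V(R):=\E[w(w-R(w))]=\int_0^1M\,dw=\sigma^2-\int\Gamma\,dR .
\end{equation}

We use the following terms. A \emph{cut} is a zero of $M$. At a cut $t$ we have $R(t-)\le t\le R(t)$ if $t<1$, since otherwise $M$ would become negative nearby. A \emph{threshold} is an atom of $dR$. A \emph{grade} is a component of $\{M>0\}$ on which $R$ is constant; the constant is then the mean type in the grade. A \emph{partition profile} is a profile for which every component of $\{M>0\}$ is a grade. Outside its grades, such a profile equals $w$ almost everywhere.

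\begin{lemma}\label{lem:ode}
Let $R\in\cR$ and $u\in[0,\beta R(0)]$. There is a unique Lipschitz function $U\le\beta R$ with $U(0)=u$ and
\begin{equation}\label{eq:ode}
U'=x:=\sqrt{2(\beta R-U)}\quad\text{a.e.}
\end{equation}
We have $0\le x\le\tau$, the function $a(w)=w+x(w)$ is nondecreasing, and
\begin{equation}\label{eq:dR}
\beta\,dR=\tfrac12\big(x(w-)+x(w)\big)\,da\quad\text{on }(0,1).
\end{equation}
For all $t,w\in[0,1]$,
\begin{equation}\label{eq:IC}
U(w)\ge\beta R(t)-\tfrac12(a(t)-w)^2,\qquad\text{and}\qquad U(w)\ge\beta R(t)\ \text{ if }a(t)\le w .
\end{equation}
In particular, $U(w)\ge\beta R(w-\tau)$ for $w\ge\tau$.
\end{lemma}

\begin{proposition}\label{prop:red}
\begin{enumerate}
\item For every monotone equilibrium there is a pair $(R,u)$ as in Lemma \ref{lem:ode} such that $r(a(w))=R(w)$ and $a(w)=w+x(w)$ outside a countable set. Its privacy is $V(R)$. The point $t$ is a cut if and only if the message almost surely reveals whether $w\le t$. On a grade, society's estimate is almost surely the mean type of the grade.
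\item Every pair $(R,0)$ with $R\in\cR$ arises in this way. If $R$ is a partition profile, the feedback can be taken deterministic.
\end{enumerate}
\end{proposition}

Both statements are proved in the appendix.

\medskip
{\bf Remark}: Privacy depends on the feedback only through $R$, and it is affine in $R$. The difficulty in \eqref{eq:P} is thus entirely in the objective $J=\int xf$.

\subsection{The marginal value of reputation.}

For a bounded Borel function $y\ge0$ and $s\le t$, define
\[
K_y(s,t)=\exp\Big(-\int_s^t\frac{dv}{y(v)}\Big),\qquad
h_y(s)=\int_s^1f'(t)K_y(s,t)\,dt-f(1)K_y(s,1),
\]
with $e^{-\infty}=0$, and put $p_y=f+h_y$. Then $p_y(1)=0$ and
\begin{equation}\label{eq:semi}
h_y(s)=\int_s^tf'(v)K_y(s,v)\,dv+K_y(s,t)h_y(t).
\end{equation}

Suppose that $y$ is bounded away from zero. Then $p_y$ is Lipschitz, $yp_y'=h_y$ a.e., and $p_y(s)=\int_s^1f(t)K_y(s,t)y(t)^{-1}dt$. Since $\int_0^tK_y(s,t)y(s)^{-1}ds\le1$, we also have
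\begin{equation}\label{eq:TV}
\int_0^1|p_y'|\le C_f:=\int_0^1|f'|+f(1).
\end{equation}
For general $y$, the functions $K_{y+\eta}$ and $p_{y+\eta}$ converge pointwise and boundedly to $K_y$ and $p_y$ as $\eta\downarrow0$. Hence $p_y(0)\ge(1-K_y(0,1))\min f>0$. Finally, if $w+y(w)$ is nondecreasing, then $y(v)\le y(t-)+t-v$ for $v<t$, and so
\begin{equation}\label{eq:Kb}
K_y(s,t)\le\frac{y(t-)}{y(t-)+t-s}\qquad(s<t).
\end{equation}

We drop the subscript when $y=x$. The function $p$ is bounded, and it is right-continuous on $[0,1)$ by monotone convergence. At $s\in(0,1)$ there are two cases.
\begin{itemize}
\item If $x(s-)>0$, then $x$ is bounded away from zero near $s$. By \eqref{eq:semi}, $p$ is continuous near $s$ and has the one-sided derivatives $p'(s\pm)=h(s)/x(s\pm)$.
\item If $x(s-)=0$, then $K(t,s)=0$ for $t<s$ by \eqref{eq:Kb}. By \eqref{eq:semi}, $p(s-)=f(s)$.
\end{itemize}

The next lemma is an exact expansion of the objective. It remains valid where $x$ vanishes and \eqref{eq:ode} is singular.

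\begin{lemma}\label{lem:exp}
Let $(R,u)$ and $(\tilde R,\tilde u)$ be as in Lemma \ref{lem:ode}, with gains $J$ and $\tilde J$. Put $\Delta=\tilde x-x$, $\bar x=(x+\tilde x)/2$ and $\nu=\beta\,d(\tilde R-R)-(\tilde u-u)\delta_0$. Then
\begin{align}
\bar x(t)\Delta(t)&=\int_{[0,t]}K_{\bar x}(s,t)\,\nu(ds),\label{eq:z}\\
\tilde J-J&=\int p_{\bar x}\,d\nu,\label{eq:sec}\\
\tilde J-J&=\int p\,d\nu+\frac12\lim_{\eta\downarrow0}\int_0^1p_{x+\eta}'\,\Delta^2\,dw.\label{eq:second}
\end{align}
\end{lemma}

\begin{proof}
Let $z=\bar x\Delta=\beta(\tilde R-R)-(\tilde U-U)$ and $z(0-)=0$. Then $dz=\nu-\Delta\,dw$. Write $\Delta=z/(\bar x+\eta)+\eta\Delta/(\bar x+\eta)$. The last term is at most $2\eta$ in absolute value, since $|\Delta|\le2\bar x$. Solving the linear equation for $z$ gives $z(t)=\int_{[0,t]}K_{\bar x+\eta}(s,t)\nu(ds)+O(\eta)$, and \eqref{eq:z} follows.

For $y$ bounded away from zero, integrate by parts and use $p_y=f+yp_y'$:
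\[
\int p_y\,d\nu=\int p_y\Delta-\int p_y'z=\int f\Delta+\int p_y'\,(y-\bar x)\Delta .
\]
Here $\int f\Delta=\tilde J-J$. Take $y=\bar x+\eta$ for \eqref{eq:sec}. Take $y=x+\eta$, so that $y-\bar x=\eta-\Delta/2$, for \eqref{eq:second}. In both cases the term $\eta\int p_y'\Delta$ tends to zero by \eqref{eq:TV}.
\end{proof}

By \eqref{eq:sec} and $p_{\bar x}(0)>0$, lowering $u$ to $0$ strictly increases the gain, and it leaves privacy unchanged. From now on $u=0$, and we write $J(R)$. Problem \eqref{eq:P} becomes
\[
J^*=\sup\{J(R):R\in\cR,\ V(R)\ge V_{\min}\}.
\]
Note that $dR$ is carried by $\{x>0\}$, by \eqref{eq:dR} and $\beta R(0)=x(0)^2/2$.

Let $\rho$ be a function of bounded variation such that $R+\eps\rho\in\cR$ for small $\eps>0$. Denote the quantities of Lemma \ref{lem:exp} for this pair by $\Delta_\eps$ and $\bar x_\eps$. By \eqref{eq:z}, $\Delta_\eps^2\le2|\bar x_\eps\Delta_\eps|=O(\eps)$. So $\bar x_\eps\to x$, and also $\bar x_\eps\ge x/2$. It follows that $K_{\bar x_\eps}\to K$ pointwise: use dominated convergence where $\int1/x$ is finite, and Fatou's lemma where it is not. Thus \eqref{eq:sec} and \eqref{eq:z} give, as $\eps\downarrow0$,
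\begin{equation}\label{eq:der}
\frac{J(R+\eps\rho)-J(R)}{\eps}\to\beta\int p\,d\rho,\qquad
\frac{\bar x_\eps(t)\Delta_\eps(t)}{\eps}\to\beta\int_{[0,t]}K(s,t)\,d\rho(s).
\end{equation}

\section{Trading off privacy for efficiency.}\label{sec:opt}

\subsection{Optimality conditions.}

Call a function \emph{$F$-concave}, or \emph{$F$-affine}, if it is concave, or affine, as a function of the quantile $F(w)$. The function $\Gamma$ is $F$-concave, because $d\Gamma/dF=\mu-w$.

A \emph{certificate} for a feasible profile $R$ consists of a number $\lambda\ge0$ and a continuous $F$-concave function $\Psi\ge0$ on $[0,1]$ such that, with $\Phi=\Psi+\lambda\Gamma$:
\begin{itemize}
\item[(C1)] $\Phi\ge p$, with equality $dR$-almost everywhere;
\item[(C2)] $\Psi$ is $F$-affine on each component of $\{M>0\}$;
\item[(C3)] $\Psi(1)(1-R(1))=0$ and $\lambda(V(R)-V_{\min})=0$.
\end{itemize}

\begin{theorem}\label{thm:cert}
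\begin{enumerate}
\item An optimal profile exists, and every optimal profile has a certificate.
\item Suppose that $f$ is nonincreasing. Then $J$ is concave on $\cR$, the value $J^*$ is concave in $V_{\min}$, and a feasible profile is optimal if and only if it has a certificate. If $f'<0$ on $(0,1)$, the optimal profile is unique.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Existence.} By Helly's theorem, a maximizing sequence has a subsequence that converges a.e.\ to a profile $R$. The masking functions converge uniformly, so $R$ is feasible. The functions $U$ are equi-Lipschitz. Along a further subsequence they converge uniformly, and the limit solves \eqref{eq:ode} for $R$. Hence the extra actions converge a.e., and the gains converge to $J(R)$.

\emph{An identity.} Every continuous $F$-concave function can be written as
\[
\Psi(w)=\Psi(0)(1-F(w))+\Psi(1)F(w)+\int_{(0,1)}\big[F(w\wedge t)-F(w)F(t)\big]\,\gamma(dt),
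\]
where the measure $\gamma\ge0$ is minus its second derivative in the quantile. Integrating each term by parts gives, for every $R\in\cR$,
\begin{equation}\label{eq:green}
\int_0^1\Psi\,dw-\int\Psi\,dR=\Psi(1)(1-R(1))+\int M_R\,d\gamma .
\end{equation}

\emph{Necessity.} Let $R$ be optimal, and let $p$ be its marginal value. The feasible set is convex, so by \eqref{eq:der}, $R$ maximizes $\tilde R\mapsto\int p\,d\tilde R$ over it. The constant profile $\mu$ has privacy $\sigma^2>V_{\min}$. Hence there is a Lagrange multiplier $\lambda\ge0$, with $\lambda(V(R)-V_{\min})=0$, such that $R$ maximizes $\int\psi\,d\tilde R$ over all of $\cR$, where $\psi=p-\lambda\Gamma$. Note that $\psi(0)>0=\psi(1)$.

Let $g_n$ be the least $F$-concave function that dominates $\psi$ at the points $j2^{-n}$, $0\le j\le2^n$. It is nonnegative and piecewise $F$-affine. It equals $\psi$ at its knots, which include $0$ and $1$. Let $R_n$ be the partition profile whose cuts are these knots. By \eqref{eq:green},
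\[
\int\psi\,dR_n=\int g_n\,dR_n=\int_0^1g_n\,dw .
\]
On $(0,1)$ the $g_n$ increase to a bounded $F$-concave function $\Psi\ge0$, which we extend to $[0,1]$ by continuity. Since $\psi$ is right-continuous, $\Psi\ge\psi$. Therefore
\[
\int\psi\,dR\ \ge\ \int_0^1\Psi\,dw\ \ge\ \int\Psi\,dR\ \ge\ \int\psi\,dR ,
\]
where the middle inequality is \eqref{eq:green}. Equality in the last inequality is (C1). Equality in the middle one gives (C2) and the first half of (C3).

\emph{Nonincreasing densities.} Now $h_y\le0$ for every $y$, so $p_{x+\eta}'\le0$. By \eqref{eq:second},
\[
J(\tilde R)\le J(R)+\beta\int p\,d(\tilde R-R)\qquad\text{for all }R,\tilde R\in\cR .
\]
Thus $J$ is concave, and so is $J^*$, since $V$ is affine. If $R$ has a certificate and $\tilde R$ is feasible, then \eqref{eq:V} and \eqref{eq:green} give
\[
\int p\,d\tilde R\le\int_0^1\Psi\,dw+\lambda(\sigma^2-V_{\min})=\int p\,dR .
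\]
So $R$ is optimal.

Finally, let $f'<0$ on $(0,1)$, and let $R$ and $\tilde R$ be optimal. Then $h<0$ on $\{x>0\}$. By \eqref{eq:second} and Fatou's lemma, $0\le\int_{\{x>0\}}h\Delta^2/x$. So $\Delta=0$ a.e.\ on $\{x>0\}$, and by symmetry on $\{\tilde x>0\}$. Hence $x=\tilde x$ a.e., and $R=\tilde R$.
\end{proof}

\subsection{Grades below the pivot, no thresholds above it.}

We call $f$ \emph{strictly single-peaked} with mode $m\in[0,1]$ if $f'>0$ on $(0,m)$ and $f'<0$ on $(m,1)$.

\begin{theorem}\label{thm:pivot}
Let $f$ be strictly single-peaked. For every $\beta>0$ and $V_{\min}\in[0,\sigma^2)$, every optimal profile $R$ has a pivot $w^*\in[0,m]$ with the following properties.
\begin{enumerate}
\item All but at most three points of $\operatorname{supp}(dR)\cap(0,w^*)$ are cuts.
\item The functions $R$ and $a$ are continuous on $(w^*,1)$. There is $\lambda\ge0$ such that each $w\in(w^*,1)$ is of one of three kinds. Either $R$ is constant near $w$; or $w$ is a cut and $R(w)=w$; or $M(w)>0$ and
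\begin{equation}\label{eq:lot}
\big(\lambda(w-\mu)-B\big)\,x(w)=1-\frac{A+BF(w)+\lambda\Gamma(w)}{f(w)},
\end{equation}
where $A$ and $B$ depend only on the component of $\{M>0\}$ that contains $w$.
\item If $0<\eps<m$ and $f(m-\eps/2)-f(m-\eps)\ge f(m)e^{-\eps/(2\tau)}$, then $w^*\ge m-\eps$. In particular $w^*\to m$ as $\beta\to0$, uniformly in $V_{\min}$.
\end{enumerate}
\end{theorem}

{\bf Remark}: Part 1 says that randomization is almost useless below the pivot. Apart from three possible noisy thresholds, wherever reputation rises, society learns exactly on which side each agent lies. Every component of $\{M>0\}$ contained in $(0,w^*)$, with at most three exceptions, is a grade. Above the pivot the situation is reversed. Thresholds are never used, and where reputation rises at a point that is not a cut, the action is given by \eqref{eq:lot}.

{\bf Remark}: If $f'<0$ on $(0,1)$, the pivot is $0$. Then no type-B or type-Bm feedback that splits the population is optimal, at any privacy level. The only threshold that can remain is a minimum standard that everyone meets.

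\begin{proof}
Let $(\lambda,\Psi)$ be a certificate, and define
\[
w^*=\min\big\{m,\ \inf\{s:h(s)<0\}\big\},\qquad\inf\emptyset=+\infty .
\]
We claim that, for $s<1$ with $x(s)>0$,
\begin{equation}\label{eq:sign}
h(s)>0\ \text{ if }s<w^*,\qquad h(s)<0\ \text{ if }s>w^*.
\end{equation}
Here $K(s,t)>0$ for $t$ slightly larger than $s$. If $s<w^*$, apply \eqref{eq:semi} with $t\in(s,w^*)$, where $h(t)\ge0$. If $s\ge m$, then $h(s)<0$ by the definition of $h$. If $w^*<s<m$, there is $s'\le s$ with $h(s')<0$, and \eqref{eq:semi} on $[s',s]$ forces $h(s)<0$. This proves \eqref{eq:sign}.

\emph{Part 3.} Let $s\le m-\eps$ and $m'=m-\eps/2$. The function $K(s,\cdot)$ is nonincreasing, and $\int_m^1|f'|+f(1)=f(m)$. Hence
\[
h(s)\ge K(s,m')\big(f(m')-f(s)\big)-K(s,m)f(m).
\]
Since $x\le\tau$, we have $K(s,m)\le K(s,m')e^{-\eps/(2\tau)}$. So $h(s)\ge0$.

\emph{Part 2.} Let $v\in(0,1)$ be a threshold. Then $x(v)>x(v-)$, and $\Phi(v)=p(v)$ by (C1). We show that $h(v)\ge0$. If $x(v-)=0$, then $p(v)=\Phi(v)\ge p(v-)=f(v)$, as required. If $x(v-)>0$, we use that $\Phi-p$ has a minimum at $v$ and that $\Phi$ is $F$-concave:
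\[
\frac{h(v)}{x(v)}\le\Phi'(v+)\le\Phi'(v-)\le\frac{h(v)}{x(v-)} .
\]
Again $h(v)\ge0$. By \eqref{eq:sign}, $v\le w^*$. So $R$ and $a$ are continuous on $(w^*,1)$.

At a cut $w$ in this interval, continuity gives $R(w)=w$. On a component of $\{M>0\}$ we have $\Psi=A+BF$ by (C2). At $dR$-almost every point of the component above $w^*$, we have $x>0$ and $p=\Phi$. There $p$ is differentiable and touches $\Phi$ from below, so $x\Phi'=xp'=\Phi-f$. This is \eqref{eq:lot}. By continuity it holds at every point of $\operatorname{supp}(dR)$ in the component above $w^*$.

\emph{Part 1.} Let $N=\operatorname{supp}(dR)\cap\{M>0\}\cap(0,w^*)$, and suppose that $N$ has at least four points. We find a perturbation along which $J$ is flat to first order and strictly convex to second order.

\textit{Step 1: perturbations.} We construct a point $e<w^*$ with $x(e)>0$ and a three-dimensional space of functions $\rho$, with $\rho(0-)=0$, such that
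\begin{itemize}
\item $d\rho$ is carried by $[0,e]$, and $|d\rho|$ is at most a constant times $dR$;
\item $R\pm\eps\rho\in\cR$ for small $\eps$.
\end{itemize}

Suppose first that some component $I$ of $\{M>0\}$ contains infinitely many points of $N$. Choose six disjoint compact intervals $I_1<\dots<I_6$ in $I\cap(0,w^*)$, each of positive $dR$-mass, and $e\in I_6$ with $x(e)>0$. Take $d\rho=\sum_{j\le5}\gamma_j1_{I_j}\,dR$, subject to $\int d\rho=0$ and $\int\rho f=0$. Both $\rho$ and $\int_0^w\rho f$ vanish outside a compact subinterval of $I$, on which $M$ is bounded away from zero. These functions have the required properties and form a space of dimension at least three.

Suppose now that each component contains finitely many points of $N$. Then all points of $N$ are atoms of $dR$. Choose $v_1<v_2<v_3<v_4$ in $N$, and put $e=v_4$. Let $v\in\{v_1,v_2,v_3\}$ lie in the component $(s,t)$. Let $v^-<v<v^+$ be its neighbors in $N\cup\{s,t\}$; note that $v^+\le e$. The profile is constant on $[v^-,v)$ and on $[v,v^+)$.

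The points $v^\pm$ are atoms too. Indeed, if $v^-=s$, then $M>0$ just after $s$ forces $R(s)>s\ge R(s-)$. If $v^+=t$, then likewise $R(t-)<t\le R(t)$. Put
\[
\rho_v=\frac{1_{[v^-,v)}}{F(v)-F(v^-)}-\frac{1_{[v,v^+)}}{F(v^+)-F(v)} .
\]
The function $\int_0^w\rho_vf$ is a tent supported on $[v^-,v^+]$. It is bounded by a multiple of $M$, because $M$ is positive in between and has nonzero slope at any endpoint where it vanishes. So the three functions $\rho_v$ have the required properties. They are linearly independent, since the tent of $v_i$ equals $1$ at $v_i$ and $0$ at the other two points.

\textit{Step 2: the second variation.} Write $\zeta(t)=\int_{[0,t]}K(s,t)\,d\rho(s)$. In the three-dimensional space, choose $\rho\ne0$ with
\[
\int\Gamma\,d\rho=0,\qquad\zeta(e)=0 .
\]
Both $R\pm\eps\rho$ have the same privacy as $R$. Optimality and \eqref{eq:der} give $\int p\,d\rho=0$. Also by \eqref{eq:der}, $\Delta_\eps/\eps\to\beta\zeta/x$ on $\{x>0\}$. In particular $\Delta_\eps(e)=o(\eps)$.

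For $t>e$, \eqref{eq:z} gives $\bar x_\eps(t)\Delta_\eps(t)=K_{\bar x_\eps}(e,t)\,\bar x_\eps(e)\Delta_\eps(e)$. By \eqref{eq:Kb} and the monotonicity of $w+\bar x_\eps(w)$, we have $K_{\bar x_\eps}(e,t)\le\bar x_\eps(t)/\bar x_\eps(e)$. Hence $|\Delta_\eps(t)|\le|\Delta_\eps(e)|$. (If $\bar x_\eps(t)=0$, then $\Delta_\eps(t)=0$.)

By \eqref{eq:sign}, $h(e)>0$. So $h_{x+\eta}(e)>0$ for small $\eta$, and \eqref{eq:semi} gives $p_{x+\eta}'\ge0$ on $[0,e]$. Let $E=[0,e]\cap\{x>0\}$. In \eqref{eq:second}, apply Fatou's lemma on $[0,e]$ and \eqref{eq:TV} on $[e,1]$:
\[
0\ge J(R+\eps\rho)-J(R)\ge\frac12\int_E\frac hx\,\Delta_\eps^2-\frac{C_f}2\,\Delta_\eps(e)^2 .
\]
Divide by $\eps^2$ and apply Fatou's lemma again, to get $\int_Eh\zeta^2/x^3\le0$. By \eqref{eq:sign}, $\zeta=0$ a.e.\ on $E$.

\textit{Step 3: the contradiction.} At a point where $x>0$, the function $\zeta$ is right-continuous. So $\zeta=0$ on all of $E$. Let $O$ be the open set $\{t\in(0,e):x(t-)>0\}$, which is contained in $E$. For $[s,t]\subset O$,
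\[
\int_{(s,t]}\frac{d\rho(v)}{K(s,v)}=\frac{\zeta(t)}{K(s,t)}-\zeta(s)=0 .
\]
Hence $d\rho=0$ on $O$. If $x(e-)>0$, the same identity with $t=e$ shows that $d\rho$ has no atom at $e$. Since $dR$ is carried by $\{x>0\}$, the only points that can still carry $d\rho$ are thresholds $t\le e$ with $t=0$ or $x(t-)=0$. There are countably many of these. At each of them, $d\rho(\{t\})=\zeta(t)=0$, by \eqref{eq:Kb}. So $\rho=0$, a contradiction.
\end{proof}

\subsection{The uniform distribution case.}

Let $f\equiv1$, $\beta<1/4$ and $c\in[4\beta,1)$. Define
\[
y(w)=\frac{w(w-c)}{2w-c}\quad(w\ge c),\qquad P(w)=\frac1\beta\int_c^{\max\{w,c\}}y(1+y')\,dv .
\]
With $t=2w-c$ we have $y(1+y')=(3t-2c^2/t-c^4/t^3)/8$. So $P$ is convex, and $\beta P'(w)\ge\frac34(w-c)$.

The weighted average $2d^{-2}\int_0^dwP'\,dw$ vanishes at $d=c$ and increases strictly to infinity. Let $d_0$ be the point where it equals $1$, and let $d=\min\{d_0,1\}$. Define
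\[
R_c(w)=r_0+P(w)\ \text{ for }w\le d,\qquad R_c(w)=w\ \text{ for }w>d,
\]
where $r_0$ is fixed by $\int_0^d(R_c-w)\,dw=0$.

\begin{proposition}\label{prop:unif}
The profile $R_c$ is optimal for $V_{\min}=V(R_c)$. As $c$ varies, these privacy levels cover $[43\beta^3,1/12)$. The profile is implemented by the following feedback, where $\theta=\sqrt{2\beta r_0}$.
\begin{itemize}
\item An action below $\theta$ is announced as ``noncompliant''. Nobody takes one.
\item An action in $[\theta,c]$ is announced as ``compliant''.
\item The action of a type $w>c$ is published with probability $\pi(w)=P(w)/(w-r_0)$ if $w\le d$, and with probability $1$ if $w>d$. Otherwise it is announced as ``compliant''. Actions above $a(1)$ are treated as $a(1)$.
\end{itemize}
The equilibrium action is $\max\{\theta,w\}$ on $[0,c]$ and $w+y(w)$ on $[c,d]$.
\end{proposition}

\begin{proof}
\emph{Feasibility.} Integration by parts gives $R_c(d)=d/2+d^{-1}\int_0^dwP'\le d$, with equality if $d=d_0$. On $[0,d]$, the function $R_c-w$ is convex, is not identically zero, has integral zero, and is nonpositive at $d$. So it starts positive and changes sign once. Thus $r_0>0$, $R_c\in\cR$, and $\{M>0\}=(0,d)$.

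The lower bound on $P'$ gives $\beta d_0^2/2\ge d_0(d_0-c)^2/4$. Hence $(d_0-c)^2\le cd_0/2$, and so $d_0\le2c$. It follows that $r_0\le d/2\le c$ and $\theta<c$. The solution of \eqref{eq:ode} is $x=(\theta-w)^+$ on $[0,c]$ and $x=y$ on $[c,d]$. On $[d,1]$ it is positive and solves $x(1+x')=\beta$.

\emph{Certificate.} Here $p=1-\kappa$, where $\kappa(w)=K(w,1)$. We have $\kappa=0$ on $[0,c]$. On $(c,d]$ we have $\kappa'/\kappa=1/w+1/(w-c)$, so $\kappa=\lambda w(w-c)/2$ for some $\lambda>0$. Put $\Phi=1-\lambda w(w-c)/2$ on $[0,d]$, and $\Phi=p$ on $[d,1]$. Then (C1) holds, and $\Psi=\Phi-\lambda\Gamma$ is affine on $[0,d]$. Also $\Psi(0)=1$ and $\Psi(1)=0$. It remains to check that $\Psi$ is concave when $d<1$.

At $d$, the derivative $\kappa'=\kappa/x$ is continuous. We have $\kappa''=\kappa(1-x')/x^2$, and $x'$ does not jump up at $d$, because $P'(d)\ge1$. So $\kappa''(d+)\ge\lambda$. On $(d,1)$,
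\[
\kappa'''=\kappa\,(6x^2-8\beta x+3\beta^2)/x^5>0 .
\]
Hence $\Psi''=\lambda-\kappa''\le0$ there, and Theorem \ref{thm:cert} applies.

\emph{Privacy levels.} The level $V(R_c)$ is continuous in $c$ and tends to $1/12$ as $c\to1$. It is at most $d^3/12$, which for $c=4\beta$ is at most $(8\beta)^3/12<43\beta^3$.

\emph{Implementation.} On $[c,d]$ we have $R_c\le w$, by convexity and $r_0\le c$. So $\pi\in[0,1]$. Set $\pi=0$ on $[0,c]$. Then $\int(1-\pi)(w-r_0)=\int(w-R_c)=0$, so the message ``compliant'' carries the belief $r_0$. Type $w$ therefore expects the reputation $r_0+\pi(w)(w-r_0)=R_c(w)$. With the belief $0$ after ``noncompliant'', the function $r$ is the one in the proof of Proposition \ref{prop:red}, so no agent deviates.
\end{proof}

{\bf Remark}: For $\beta=0.1$, the two-threshold example of \cite[Section 5.2]{RS} has the aggregate action $0.562$ and privacy about $0.022$. Evaluating the formulas above at $c\approx0.497$ and $d\approx0.746$ gives an aggregate action of about $0.593$ and privacy about $0.023$. The gain over the baseline $0.5$ is larger by about one half.

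\section{Shaping of feedback when reputation is weak.}\label{sec:weak}

In this section $f\in C^2$. Write $\ell=\log f$ and $k=-\ell''$. Start from $J=f(1)U(1)-\int Uf'$. Substitute $U=\beta R-x^2/2$, and use $\int wf'=f(1)-1$ and $\int(R-w)f'=\int M'\ell'=\int kM$. This gives the exact identity
\begin{equation}\label{eq:key}
J=\beta-f(1)\big(\beta-U(1)\big)-\beta\int_0^1kM\,dw+\frac12\int_0^1f'x^2\,dw .
\end{equation}
Here $U(1)\le\beta$, and $\int x^2\le\tau U(1)\le\tau\beta$. The third term is the cost of hiding information. The fourth is the value of lumpy incentives.

\subsection{The price of privacy.}

\begin{theorem}\label{thm:price}
Let $f\in C^2$ and fix $V_{\min}\in[0,\sigma^2)$. Then
\[
\lim_{\beta\to0}\frac{J^*}{\beta}=1-\inf\Big\{\int_0^1kM_R\,dw:\ R\in\cR,\ \int_0^1M_R\,dw\ge V_{\min}\Big\}.
\]
If $f$ is a Gaussian density of variance $s^2$ conditioned on $[0,1]$, the limit is $1-V_{\min}/s^2$. If $f$ is log-convex, the limit is $1-\int k\Gamma$, whatever $V_{\min}$ is.
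\end{theorem}

\begin{proof}
The upper bound is immediate from \eqref{eq:key}. For the lower bound, take a feasible $R$. Mixing in a small amount of the constant profile, we may assume $V(R)>V_{\min}$. Write $R$ as a mixture of partition profiles (see the appendix). In each of them, add every point of $[1-\delta,1]$ to the cuts. This changes each by $O(\delta)$ in $L^1$, uniformly. For small $\delta$, the new mixture is feasible, changes $\int kM$ by $O(\delta)$, and equals $w$ on $[1-\delta,1]$. For it, $U(1)\ge\beta(1-\tau)$ once $\tau\le\delta$, by Lemma \ref{lem:ode}. Now apply \eqref{eq:key}, and let $\beta\to0$ and then $\delta\to0$.

In the Gaussian case $k\equiv1/s^2$, and every privacy level in $[0,\sigma^2]$ is attained by some profile. In the log-convex case $k\le0$. Since $M_R\le\Gamma$ for every $R$, the constant profile attains the infimum.
\end{proof}

\subsection{The optimal width of a grade.}

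Suppose now that $k>0$ and that there is no privacy requirement. To first order, Theorem \ref{thm:price} then recommends full disclosure, which gives $J=\beta+O(\beta^2)$ by \eqref{eq:key}, because $x\le\beta$ under it. The exact optimum nevertheless quantizes.

\begin{theorem}\label{thm:cube}
Let $f\in C^2$ satisfy $k>0$ on $[0,1]$ and have mode $m>0$. Let $V_{\min}=0$, and put $\xi=(\ell'/k)^{2/3}$ on $[0,m]$. As $\beta\to0$,
\begin{equation}\label{eq:53}
J^*=\beta+\frac{\beta(2\beta)^{2/3}}4\int_0^mfk\,\xi^2\,dw+o(\beta^{5/3}),
\end{equation}
and deterministic feedbacks attain this expansion. Moreover, for any choice of optimal profiles, every $w\in(0,m)$ outside a set of measure $o(1)$ lies in a grade of length
\[
(2\beta)^{1/3}\big(\xi(w)+o(1)\big).
\]
\end{theorem}

{\bf Remark}: For a Gaussian density centered at $m\in(0,1]$ and conditioned on $[0,1]$, the width is $(2\beta)^{1/3}(m-w)^{2/3}$, whatever the variance. Grades are coarsest for the least motivated agents and shrink toward the mode.

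\begin{proof}
We use two facts. First, on a grade of length $d$ and mean $c$,
\begin{equation}\label{eq:cellM}
\int M=\int(w-c)^2f\ge\frac{d^3}{12}\min f,
\end{equation}
with the minimum taken over the grade. The two sides are asymptotically equal as $d\to0$. Second, for $s<t$,
\begin{equation}\label{eq:cellx}
\frac12\int_s^tx^2\,dw=\frac12\int_s^t\sqrt{2(\beta R-U)}\,dU\le\frac16\Big(2\big(\beta R(t-)-U(s)\big)\Big)^{3/2}.
\end{equation}
Equality holds if $R$ is constant on $[s,t)$ and $t-s\ge\tau$, since $x$ then decreases at unit speed to $0$. Put $\chi=\beta(2\beta)^{2/3}/12$, and note that $f'=fk\,\xi^{3/2}$ on $[0,m]$.

\textit{Step 1: a good quantizer.} Fix $\eps\in(0,m)$. Let $v_0=0$, $d_i=(2\beta)^{1/3}\xi(v_i)$ and $v_{i+1}=v_i+d_i$. Stop at the first $v_n\ge m-\eps$. Make each $(v_i,v_{i+1})$ a grade, with mean $c_i$, and put $R=w$ on $[v_n,1]$.

For small $\beta$, all $d_i$ exceed $\tau$. So $U(v_i)=\beta c_{i-1}$ for $i\ge1$, and $c_i-c_{i-1}=(1+o(1))d_i$. By \eqref{eq:cellM} and \eqref{eq:cellx}, grade $i\ge1$ contributes
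\[
(1+o(1))\frac{f'(v_i)}6(2\beta d_i)^{3/2}-(1+o(1))\frac{\beta(fk)(v_i)}{12}d_i^3=(3+o(1))\,\chi\,d_i\,(fk\xi^2)(v_i)
\]
to the integrals in \eqref{eq:key}. Grade $0$ contributes $o(\beta^{5/3})$.

On $[v_n,1]$ we have $M=0$ and $x(1+x')=\beta$. So $x'\le-1/2$ whenever $x\ge2\beta$, and hence $x\le2\beta$ on $[v_n+2\tau,1]\supset[m,1]$. Thus $\int_m^1f'x^2$ and $\beta-U(1)=x(1)^2/2$ are $O(\beta^2)$, while $\int_{v_n}^mf'x^2\ge0$. Summing, and then letting $\eps\to0$, proves the lower bound in \eqref{eq:53} with partition profiles.

\textit{Step 2: optimal profiles are close to full disclosure.} Let $R$ be optimal. By Step 1, $J(R)\ge\beta$ for small $\beta$. So \eqref{eq:key} gives $\int M=O(\beta^{1/2})$. If $R(w)-w=d>0$, then $M(w+t)\ge\min f\cdot(dt-t^2/2)$ for $t\le d$. Hence $\int M\ge d^3\min f/3$. The case $R(w)<w$ is symmetric. Therefore
\[
\sup_w|R(w)-w|\le\delta=O(\beta^{1/6}).
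\]
An interval on which $R$ is constant thus has length at most $2\delta$. Also $U(s)\ge\beta(s-\tau-\delta)$ by Lemma \ref{lem:ode}. By \eqref{eq:cellx},
\begin{equation}\label{eq:small}
\int_Ix^2=O(\beta^{7/4})=o(\beta^{5/3})\quad\text{for every interval $I$ of length }O(\beta^{1/6}).
\end{equation}

\textit{Step 3: cells.} Since $k>0$, the density is strictly single-peaked, and $f'(w)$ is at least a positive constant times $m-w$ on $[0,m]$. Part 3 of Theorem \ref{thm:pivot} gives $w^*\ge m-\beta^{1/6}$ for small $\beta$. By part 1, each component of $\{M>0\}$ meets $(0,w^*)$ in a set of length at most $8\delta$.

Remove from $[0,m]$ everything after the last cut in $[0,w^*]$. Remove also the remaining components of $\{M>0\}$ that are not grades; there are at most three. What is left consists of at most four closed intervals, called blocks. Their endpoints are cuts, and every component of $\{M>0\}$ inside them is a grade.

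In each block, start at the left endpoint, and let $v_{i+1}$ be the first cut at or after $v_i+\tau$. Stop when less than $\tau$ of the block remains. This produces cells $[v_i,v_{i+1})$, of lengths $d_i\in[\tau,\tau+2\delta]$. Put $c_i=R(v_{i+1}-)$. If $d_i>\tau$, the cell ends with a grade of length at least $d_i-\tau$ and mean $c_i$. If $d_i=\tau$, then $c_i\in[v_i,v_{i+1}]$. In both cases,
\begin{gather*}
c_i=v_i+\tfrac12d_i+O(d_i^2+\tau),\qquad U(v_{i+1})\ge\beta(c_i-2\tau),\\
\int_{v_i}^{v_{i+1}}kM\ge\big((fk)(v_i)-o(1)\big)\frac{(d_i-\tau)^3}{12}.
\end{gather*}
For the bound on $U$, use $U(v_{i+1})\ge\beta R(v_{i+1}-\tau)$. Here $R(v_{i+1}-\tau)=c_i$ if $d_i\ge2\tau$, and $R(v_{i+1}-\tau)\ge v_i\ge c_i-2\tau$ otherwise.

\textit{Step 4: the upper bound.} Consider a cell that is not the first in its block. By \eqref{eq:cellx}, the convexity of $t^{3/2}$ and $d_i\ge\tau$,
\begin{align*}
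\frac12\int_{v_i}^{v_{i+1}}x^2&\le\frac{(2\beta)^{3/2}}6(c_i-c_{i-1}+2\tau)^{3/2}\\
&\le\frac{(2\beta)^{3/2}}6\Big[(1+o(1))\frac{d_{i-1}^{3/2}+d_i^{3/2}}2+O(\sqrt\tau)(d_{i-1}+d_i)\Big].
\end{align*}
The terms with $\sqrt\tau$ sum to $O(\beta^{7/4})$. The first cells of the blocks, and the part of $[0,m]$ not covered by cells, form a bounded number of intervals to which \eqref{eq:small} applies. Moreover $(d_i-\tau)^3\ge d_i^3-3\tau d_i^2$, and $\beta\tau d_i^2=o(1)(\beta d_i)^{3/2}$.

Write $d_i=(2\beta)^{1/3}\xi_i$. In \eqref{eq:key}, drop the boundary term, the integrals over $[m,1]$, and the integral of $kM$ outside the cells. All of these contribute nonpositive amounts. We obtain
\[
J^*-\beta\le\chi\sum_id_i\Big[4\big(f'(v_i)+o(1)\big)\sqrt{\xi_i}-\big((fk)(v_i)-o(1)\big)\xi_i^2\Big]+O(\beta^{7/4}),
\]
where the $o(1)$ terms are uniform in $i$. For $s,t\ge0$,
\[
4t^3s-s^4=3t^4-(s-t)^2(s^2+2st+3t^2)\le3t^4-(s^2-t^2)^2 .
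\]
Take $s^2=\xi_i$ and $t^2=\xi(v_i)$. The error $o(1)(1+\xi_i^2)$ is absorbed by half of the square, because $\xi$ is bounded and $fk$ is bounded away from zero. Hence
\[
\frac{J^*-\beta}{\chi}\le3\int_0^mfk\,\xi^2-\frac{\min(fk)}2\sum_id_i\big(\xi_i-\xi(v_i)\big)^2+o(1).
\]
Together with Step 1, this proves \eqref{eq:53} and shows that $\sum_id_i(\xi_i-\xi(v_i))^2\to0$. The cells cover $(0,m)$ up to measure $o(1)$. So, outside a set of measure $o(1)$, the cell containing $w$ has length $(2\beta)^{1/3}(\xi(w)+o(1))$. All of a cell except an initial part of length at most $\tau=o(\beta^{1/3})$ is a single grade, and $\xi>0$ on $[0,m)$. This gives the last assertion.
\end{proof}

\section{Related works.}\label{sec:related}

\noindent\textbf{Social image and privacy:} The model, the privacy measure and the design problem are from \cite{RS}, and the image motive is from \cite{BT}. Ali and B\'enabou \cite{AB} optimize a scalar degree of visibility, when publicity hampers the provider's learning about social preferences. Harbaugh \cite{Har} explains bunching at the reporting categories of charities. Strack and Yang \cite{SY} and Xu and Zhao \cite{XZ} characterize signals that respect privacy constraints when the state is exogenous. In our problem the signal also has to create the behavior that it reports.

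\medskip
\noindent\textbf{Status and categories:} Rayo \cite{Rayo} and Onuchic and Ray \cite{OR} find optimal monotone categorizations for objectives that are linear in reputation. The concavification in Theorem \ref{thm:cert} is the standard method for such problems \cite{KMS}. We apply it to the marginal value $p$, which itself depends on the profile. The benefits of coarse grading in contests for rank are studied in \cite{MSS,DG}.

Whitmeyer \cite{Whit} considers deterministic labels, costs that are linear in the action, and an efficiency objective. He gives conditions under which lower censorship or finitely many categories are optimal. Bergemann, Heumann and Morris \cite{BHM} prove that pooling is optimal in screening, by comparing the orders of the gain and the loss from pooling a short interval. Theorem \ref{thm:cube} rests on a comparison of the same general kind, with a different gain. Its conclusion is an analog of the Panter--Dite law for high-resolution quantizers \cite{PD}, except that here the number of cells is not imposed.

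\medskip
\noindent\textbf{Randomized ratings:} The closest works in method are those of Saeedi and Shourideh \cite{SS} and Xiao \cite{Xiao}. Both describe the feasible expected rewards by majorization, and Proposition \ref{prop:red} adapts that description. The justification of monotonicity by concealment is also from \cite{SS}.

In the main model of \cite{Xiao}, as in \cite{Zap}, the market values the action itself; an earlier version of \cite{Xiao} also considers a market that values the type. In that main model, lower censorship is optimal among all ratings for log-concave densities, and randomization is valuable for decreasing and sufficiently log-convex ones. A seal of approval combined with random publication, as in Proposition \ref{prop:unif}, appears there as well. There is no privacy constraint. Theorem \ref{thm:cube} shows that the answer for strictly log-concave densities is quite different in the model of \cite{RS}: the number of optimal grades grows without bound as reputation weakens.

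To our knowledge, the pivot theorem, the treatment of the privacy constraint and the law for the widths are new.

\section{Discussion and extensions.}\label{sec:disc}

\noindent\textbf{Non-monotone feedback.} Monotonicity is a real restriction when actions cannot be concealed. A provider who may penalize larger actions, or pool very high types with very low ones as in \cite{RSeg}, has more instruments. We make no claim about that problem.

\medskip
\noindent\textbf{Deterministic feedback.} We have optimized over randomized feedbacks, a larger class than the quantizers of \cite{RS}. Our values bound what any monotone quantizer can achieve, and in Theorem \ref{thm:cube} quantizers match them up to $o(\beta^{5/3})$. We have not found the best deterministic feedback under a binding privacy floor.

\medskip
\noindent\textbf{Locating the grades.} For densities that rise somewhere, Theorem \ref{thm:cert} gives necessary conditions only. Theorem \ref{thm:pivot} then determines the form of the optimum but not the exact position of its cuts. We do not know whether the number three in that theorem can be lowered.

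\medskip
\noindent\textbf{Equilibrium selection.} The provider chooses the equilibrium, including the belief attached to a minimum standard that nobody fails. It would be interesting to know how much is lost if the equilibrium must be unique.

\section{Conclusions.}\label{sec:conc}

We studied the privacy-constrained design problem of \cite{RS} over randomized feedbacks with monotone equilibria. For nonincreasing densities it is a concave program, and we characterized its solutions. For strictly single-peaked densities, the optimal feedback is deterministic below a pivot, up to three noisy thresholds, and has no thresholds above it. When reputation is weak, the curvature of the log-density prices privacy. If that curvature is strictly negative and there is no privacy floor, its ratio to the slope of the log-density fixes the width of the optimal grades below the mode.

\section{Appendix: Proofs of the equilibrium description.}

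\begin{proof}[Proof of Lemma \ref{lem:ode}]
For $U\ge0$, the function $\sqrt{2(\beta R(w)-U)^+}$ is bounded by $\tau$, measurable in $w$, and continuous and nonincreasing in $U$. Carath\'eodory's theorem gives a solution. It is unique, because the squared difference of two solutions is nonincreasing.

Suppose that $U(t)>\beta R(t)$. Let $s<t$ be the last point with $U(s)\le\beta R(t)$. On $(s,t]$ we have $U>\beta R$, so $U'=0$ there, a contradiction. Thus $U\le\beta R$.

The function $x$ is right-continuous and jumps only upward. It satisfies $x(t)^2-x(s)^2\ge-2\int_s^tx$ for $s<t$. So its lower right Dini derivative is at least $-1$ where $x>0$, and this is trivially true where $x=0$. Hence $a$ is nondecreasing. Differentiating $\beta R=U+x^2/2$ gives \eqref{eq:dR}.

The function $U+w^2/2$ is convex, with subgradient $a(t)$ at $t$. The subgradient inequality is the first part of \eqref{eq:IC}. If $a(t)\le w$, then $U(w)\ge U(a(t))\ge\beta R(t)$, which is the second part.
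\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:red}]
\emph{Part 1.} Let $U(w)$ be the equilibrium utility. Since $r$ is nondecreasing with values in $[0,1]$, we have $w\le a(w)\le w+\tau$ and $U\ge0$. The function $U+w^2/2$ is a supremum of affine functions, and $a(w)$ is a subgradient at $w$. So $a$ is nondecreasing and $U'=a-w$ a.e. Replace $a$ by its right-continuous version, continuous at $1$, and put $R=(U+x^2/2)/\beta$. This agrees with $r(a(w))$ outside a countable set. It is nondecreasing, and \eqref{eq:ode} holds with $u=U(0)$.

Almost surely $R(w)=\E[\hat w(S)\mid w]$. Let $\pi_t=\mathbb P(w\le t\mid S)$. Then $\E[\hat w1_{w\le t}]=\E[\hat w\pi_t]=\E[w\pi_t]$, and so
\[
M(t)=\E\big[(w-t)(\pi_t-1_{w\le t})\big].
\]
The integrand is nonnegative, and it vanishes almost surely if and only if $\pi_t=1_{w\le t}$ almost surely. Thus $R\in\cR$, and cuts have the stated meaning. Next, $\E[\hat w^2]=\E[w\hat w]=\E[wR(w)]$, so $V=V(R)$. The event that $w$ lies in a given grade is determined by $S$. On this event the same computation shows that $\hat w$ has conditional variance zero.

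\emph{Part 2.} We use the following result of Kleiner, Moldovanu and Strack \cite[Proposition 1 and Theorem 1]{KMS}. Let $\varphi\in L^1[0,1]$ be nondecreasing. Consider the nondecreasing functions $g$ with $\int_q^1g\le\int_q^1\varphi$ for all $q$, and with equality at $q=0$. Each such $g$ is the barycenter of a probability measure on the extreme points of this set. The extreme points are obtained by replacing $\varphi$ by its average on each of a family of disjoint intervals.

Taking $\varphi=F^{-1}$, we get $R=\E_\omega R_\omega$ for a random partition profile $R_\omega$. By one-sided continuity, this holds at every $w$. If $R$ is itself a partition profile, take $R_\omega=R$.

Let $a$ be given by Lemma \ref{lem:ode} with $u=0$. After the action $b$, the provider draws $\omega$ and publishes
\[
\big(\omega,\ \sup\{R_\omega(t):a(t)\le b\}\big),\qquad\sup\emptyset=0 .
\]
Let the belief be the second coordinate. By monotone convergence, $r(b)=\sup\{R(t):a(t)\le b\}$, which is nondecreasing. By \eqref{eq:dR}, $R$ is constant wherever $a$ is, so $r(a(w))=R(w)$. The second coordinate for type $w$ is at least $R_\omega(w)$ and has the same expectation, so it equals $R_\omega(w)$ almost surely. Since $R_\omega$ is a partition profile, the beliefs satisfy Bayes' rule.

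Type $w$ gets $U(w)$ from $a(w)$. Consider another action $b$, and any $t$ with $a(t)\le b$. If $a(t)\ge w$, the first part of \eqref{eq:IC} gives $\beta R(t)-(b-w)^2/2\le U(w)$. If $a(t)<w$, the second part gives the same bound. If there is no such $t$, then $r(b)=0\le U(w)$. So no deviation is profitable.
\end{proof}

\end{document}
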